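\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{Remark}{Remark}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp Sample Size Thresholds for Conditional Distribution Testing with Generated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

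\begin{document}
\maketitle

\begin{abstract}
Many conditional tests train a generator on $n$ observations, simulate $m$ responses at new covariates, and treat the result as real data. We determine how large $m$ can be. Consider $\beta$-H\"older densities with $d$ covariates and $p$ responses, and new covariates in the interior of the training domain. For all $m$ up to a constant multiple of $n$, the minimax total variation distance between the generated sample and a genuine one has exact order
\[
\min\{1,\sqrt m\,n^{-\gamma}\},\qquad \gamma=\frac{\beta}{d}-\frac{p\,(\beta-2)_+}{d\,(d+p+2)}.
\]
Conditional generation is therefore polynomially easier than conditional density estimation, and for $\beta\le2$ its exponent does not depend on the response dimension. The rate is attained by a rejection sampler that needs only an upper bound on $\beta$. For generators that are fitted once and then sampled independently, as deep generative models are, we find the sharp threshold $m\asymp n^{\kappa}$ with an explicit $\kappa<1$. Below these thresholds, every two-sample test has asymptotically the same level and power as with the true generator. Above them, every generator drives the type I error of some exactly valid test to one.
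\end{abstract}

\noindent{\it Keywords:} Conditional Distribution Equality Testing; Conditional Randomization Test; Generative Learning; Le Cam Deficiency; Minimax Rate.

\section{Introduction}

Let $\DD_1$ and $\DD_2$ be independent samples of a pair $(X,Y)\in\mathbb R^d\times\mathbb R^p$, of sizes $n_1$ and $n_2$, whose covariate distributions may differ. We are interested in the problem
\begin{equation}\label{problem}
H_0:\PP_{1,Y|X}=\PP_{2,Y|X}\qquad\text{versus}\qquad H_1:\PP_{1,Y|X}\ne\PP_{2,Y|X}.
\end{equation}
The null hypothesis is the covariate shift assumption of transfer learning, and it is the invariance that causal discovery methods search for. Without restrictions on the distributions, no valid test has nontrivial power \citep{shah2020,lee2024}. One way forward is to estimate density ratios \citep{hu2024}.

\citet{zheng2025} proposed a more modular route. They train a conditional generator on $\DD_1$, attach generated responses to half of the covariates of $\DD_2$, and compare these pairs with the other half by an arbitrary unconditional two-sample test. Learned generators play the same role in conditional randomization tests \citep{candes2018,bellot2019}. The attraction in both cases is the free choice of test statistic, and this freedom requires the generated sample to be close to a genuine one in total variation.

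How much training data does that take? The validity theorem of \citet{zheng2025}, for mixture density networks and a classifier test, assumes that $n_1$ grows faster than $n_2^{(p^2+2p+2)(\beta+d)/\beta}$, where $\beta$ is the smoothness. For $\beta=3$, $d=5$ and $p=1$ the exponent exceeds $13$, although their main simulations use $n_1=n_2$. Other analyses also pass through the estimation error of the generator \citep{berrett2020,zhang2026,yang2026}, and \citet{berrett2020} showed that the resulting bound is sharp for a \emph{fixed} estimate. Minimax estimation of conditional distributions is well understood \citep{li2022,bilodeau2023,tang2025,park2026}. Even with an optimal estimator, this line of argument needs $n_1\gg n_2^{1+(d+p)/(2\beta)}$.

The level of a test, however, is a probability over the training sample too. The relevant quantity is thus a deficiency in the sense of \citet{lecam1964}. Two earlier developments are closest to this viewpoint. \citet{sen2017} copy the response of the nearest neighbor and report an error of order $n_1^{-1/d}$ for a single generated observation; local permutation tests use a related device \citep{kim2022}. The theory of sample amplification \citep{axelrod2020,axelrod2024} shows, for problems without covariates, that enlarging a sample can be easier than learning its law. To our knowledge, the optimal error for generating responses at new covariates has not been determined, even for one response.

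\subsection{Our contributions}

Write $n=n_1$, let $m$ be the number of generated responses, and put $D=d+p$. Define
\begin{equation}\label{exponents}
\gamma=\begin{cases}\dfrac\beta d,&\beta\le2,\\[2ex]
\dfrac{\beta(d+2)+2p}{d(D+2)},&\beta>2,\end{cases}
\qquad
\kappa=\min\Big\{2\gamma,\ \max\Big(\frac12,\frac{4\beta}{4\beta+D}\Big)\Big\}.
\end{equation}
We take the training distribution from the H\"older class of \citet{zheng2025}, and the new covariates from the interior of the cube. There are three results.

First, for $m\le c_0n$ the minimax generation error has exact order $\min\{1,\sqrt m\,n^{-\gamma}\}$, with no logarithmic gap (Theorem \ref{thm:main}). If $\gamma>1/2$, a training sample only a constant factor larger than the generated sample is enough. For $d\le4$ this holds whenever $\beta>d/2$, for every fixed response dimension.

Second, for generators that are fitted once and then sampled independently, the threshold is $m\asymp n^\kappa$ (Theorem \ref{thm:plug}). This class contains mixture density networks, adversarial networks, flows and diffusion models as they are ordinarily used. Since $\kappa<1$, no architecture or training method makes such a generator valid for all tests, uniformly over the class, when the sample sizes are comparable.

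Third, these thresholds decide when the generative approach to (\ref{problem}), and the conditional randomization test, are valid for all test statistics (Corollaries \ref{cor:test} and \ref{cor:crt}). Table \ref{tab} compares the exponents.

\begin{table}[h]
\centering
\caption{Exponent $e$ such that $m\ll n^e$ generated responses are allowed. The last two columns are optimal.}\label{tab}
\medskip
\small
\begin{tabular}{ccccc}
\toprule
$(\beta,d,p)$&Zheng et al.&Estimation bound&Plug-in generators&All generators\\
&&$2\beta/(2\beta+D)$&$\kappa$&$\min(1,2\gamma)$\\
\midrule
$(2,3,1)$&$<0.080$&0.500&0.667&1\\
$(3,5,1)$&$<0.075$&0.500&0.667&1\\
$(2,3,20)$&$<0.001$&0.148&0.500&1\\
$(4,10,10)$&$<0.003$&0.286&0.500&0.618\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organization and notation}

Section \ref{sec:setup} defines the generation problem and explains where $\gamma$ comes from. Section \ref{sec:gen} constructs the optimal generator. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the supplementary material at the end of the paper.

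We write $z=(x,y)$, $|Q|$ for the volume of a set, $|v|$ for the Euclidean norm of a vector, $\|\cdot\|_Q$ for the supremum norm on $Q$, and $\II$ for an indicator. The cube with center $u$ and radius $\rho$ is $W(u,\rho)=u+[-\rho,\rho]^d$. Positive constants $c,C$ depend only on the fixed parameters of the model and the algorithm, and may change from line to line. We write $a\asymp b$ if $c\le a/b\le C$.

\section{Testing with generated responses}\label{sec:setup}

Let $X\in[0,1]^d$ and $Y\in[0,1]^p$, with $d,p\ge1$. Let $f(y|x)$ be the conditional density in the first population, $g_k$ the covariate density in population $k$, and $q(x,y)=g_1(x)f(y|x)$. Thus $\DD_1$ consists of $n$ independent draws $(X_l,Y_l)$ from $q$. The \emph{targets} $U_1,\dots,U_m$ are independent draws from $g_2$, independent of $\DD_1$.

\begin{definition}[Generators and their error]\label{def:gen}
A \emph{generator} is a Markov kernel that maps $(\DD_1,U_1,\dots,U_m)$ to responses $\hat Y_1,\dots,\hat Y_m\in[0,1]^p$. It is a \emph{plug-in generator} if $\hat Y_i=\widehat V(U_i,\eta_i)$, where $\widehat V$ is a possibly randomized function of $\DD_1$ and the $\eta_i$ are fresh independent noise variables. The \emph{error} of a generator is
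\[
\TV\Big(\text{law of }(U_i,\hat Y_i)_{i=1}^m,\ (g_2f)^{\otimes m}\Big),
\]
where the law includes the randomness of $\DD_1$.
\end{definition}

\subsection{Motivation}

We begin with an informal calculation. A target $x$ has about one training covariate within distance $r=n^{-1/d}$. Copying a response from a symmetric window of this radius gives a bias of order $r^{\beta\wedge2}$ and needs no smoothing in $y$. To reduce the bias further, a regression method would use negative weights. A sampler cannot do so.

A sampler can instead \emph{reject} the copied response $y$, with a probability that compensates for the bias. That bias is about $r^2$ times a second derivative of $q$. Estimating the derivative on a cube of side $h$ around $(x,y)$ leaves a bias of order $r^2h^{\beta-2}$. The estimate need not be consistent, because only its expectation matters. It need only be small enough to fit inside a probability. One observation in the cube changes the correction by about $(r/h)^2/(nh^D)$, so we can shrink $h$ until
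\[
nh^D\asymp(r/h)^2 .
\]
At this scale almost all cubes are empty, and $r^2h^{\beta-2}\asymp n^{-\gamma}$ for $\beta>2$.

Two difficulties remain. The exact acceptance probability is nonlinear in $q$. Also, as many as $c_0n$ targets must share the training sample without becoming dependent. Section \ref{sec:gen} deals with both.

\subsection{The testing procedure}\label{sec:proc}

With $n_2=2m$, the procedure of \citet{zheng2025} extends to an arbitrary generator as follows.
\begin{itemize}
\item {\bf Step 1 (Splitting)}: Divide $\DD_2$ into halves $\DD_{21}$ and $\DD_{22}$. The covariates of $\DD_{21}$ are the targets.
\item {\bf Step 2 (Generation)}: Run the generator to obtain $\widehat\DD_{21}=(U_i,\hat Y_i)_{i=1}^m$.
\item {\bf Step 3 (Testing)}: Apply a two-sample test $\varphi$ to $(\widehat\DD_{21},\DD_{22})$.
\end{itemize}
The test $\varphi$ has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under $P^{\otimes m}\otimes P^{\otimes m}$ for every $P$. The \emph{oracle procedure} draws $\hat Y_i$ independently from $f(\cdot|U_i)$ in Step 2.

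\section{One specific generator based on rejection sampling}\label{sec:gen}

The generator takes two inputs: an integer $\ell\ge\max(\beta,2)$ and a lower bound $c_1$ for $f$ and $g_1$. We describe it for large $n$. Set
\[
K=4D\ell,\qquad j_*=\lfloor K^{-1}\log_2n\rfloor,\qquad \iota=\frac1{K(K+1)},\qquad T=\lceil\log^2n\rceil .
\]
A further constant $L\ge2$, depending only on $(d,p,\ell,c_1)$, is specified in (\ref{eq:L}). A \emph{level-$j$ cube} is a dyadic subcube of $[0,1]^D$ with side $2^{-j}$.

\subsection{Sharing the training sample among the targets}

Use half of $\DD_1$ to compute the orthogonal series estimator of $q$ in the space of functions that are polynomials of degree at most $\ell$ on each level-$j_*$ cube. The \emph{pilot} $\tilde q$ is the maximum of this estimator and $c_1^2$.

From the other half, draw disjoint subsamples of independent Poisson sizes. This gives independent Poisson processes $\Pi_t,\Pi_t'$, $1\le t\le T$, each with intensity $\nu_tq$, where
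\[
\nu_t=\frac n{8t(t+1)}.
\]
Their expected total size is at most $n/4$.

A \emph{request} to a Poisson process of intensity $\nu q$ is a function $s\ge0$ on $[0,1]^D$. A finite batch of requests is \emph{feasible} if its sum is at most one everywhere. We serve a feasible batch by giving each point $z$ of the process to at most one request, choosing request $s$ with probability $s(z)$. If the batch is independent of the process, then by the marking theorem the answers are independent Poisson processes with intensities $s\nu q$.

The generator works in rounds. In round $t$ we write
\begin{equation}\label{eq:scales}
\nu=\nu_t,\quad r=\nu^{-1/d},\quad\lambda=L\nu^{p/\{d(D+2)\}},\quad\text{so that}\quad\nu(\lambda r)^D=L^{D+2}\lambda^{-2}.
\end{equation}
Let $I_t$ index the \emph{pending} targets, which have no response yet. Call $W(u,\rho)$ \emph{crowded} if it contains more than $\nu(\rho/2)^d$ pending targets. Define
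\begin{equation}\label{eq:radius}
\sR(x)=\sup\big\{\rho-\tfrac12\|x-u\|_\infty:W(u,\rho)\text{ is crowded}\big\},\qquad R_i=\min\{\sR(U_i),r\log^2n\}.
\end{equation}
Since $W(U_i,\rho)$ is crowded for $\rho<2r$, we have $R_i\ge2r$. Equality holds if only one target is pending. Target $i$ has the window $W_i=W(U_i,R_i)$ and sends to $\Pi_t$ the \emph{proposal request}
\begin{equation}\label{eq:proposal}
s_i(x,y)=\frac{\II\{x\in W_i\}}{\nu|W_i|}.
\end{equation}
Each point $(x,y)$ of the answer gives a \emph{candidate} $(U_i,y)$.

\subsection{The acceptance probability}

Fix a candidate $z=(x,y)$ with window $W$ of radius $R$. For a function $\phi$, put
\[
\sA(\phi)=\frac1{|W|}\int_W\phi(x',y)\,dx',\qquad\sB(\phi)=\sA(\phi)-\phi(z).
\]
Candidates arrive with intensity $\sA(q)$ in $y$, and we want an intensity proportional to $q(z)$. The ideal acceptance probability is therefore proportional to $1-\sB(q)/\sA(q)$.

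Define $J$ by $\lambda R\le2^{-J}<2\lambda R$. For $0\le j\le J$, let $Q_j$ be the level-$j$ cube containing $z$. Let $P_j$ be the $L_2(Q_j)$ projection of $q$ on polynomials of degree at most $\ell$, viewed as a polynomial on $\mathbb R^D$, and let $\sK_j$ be the kernel of this projection. With $u=1/\tilde q(z)$, define
\begin{align*}
b_0&=\sB(P_0),& b_j&=\sB(P_j-P_{j-1})\quad(j>0),\\
e_{j_*}&=1-u\sA(P_{j_*}),& e_j&=-u\sA(P_j-P_{j-1})\quad(j>j_*).
\end{align*}
We approximate $\sB(q)/\sA(q)$ by the truncated geometric series
\begin{equation}\label{eq:Gamma}
\Gamma=u\sB(P_J)+u\sum_{k=1}^K\ \sum_{\substack{j_0\ge0,\ j_1,\dots,j_k\ge j_*\\ j_0+j_1+\dots+j_k\le J}}b_{j_0}e_{j_1}\cdots e_{j_k}.
\end{equation}

A \emph{probe} of level $j$ and size $\mu$ is the request $\mu\II_{Q_j}/(\nu|Q_j|)$, sent to $\Pi_t'$. Summing over the points $Z$ of its answer gives the unbiased estimator
\[
\hat P_j=\frac{|Q_j|}\mu\sum_Z\sK_j(\cdot,Z).
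\]
We obtain $\hat\Gamma$ by replacing \emph{each occurrence} of a polynomial $P_j$ in (\ref{eq:Gamma}) with the estimator from a separate probe. The first term uses the \emph{main probe}, of size $\mu_*$. Every other probe of level $j$ has size $\mu_j$. Here
\[
\mu_*=L\lambda^{-2},\qquad\mu_j=n^{-\iota}\min(1,\nu2^{-jD}).
\]
Let $[\hat\Gamma]$ be $\hat\Gamma$ clipped to $[-1/2,1/2]$. Algorithm \ref{alg} collects the steps.

\begin{algorithm}[h]
\caption{Conditional generation by corrected rejection sampling}\label{alg}
\begin{algorithmic}[1]
\State Form $\tilde q$ and $(\Pi_t,\Pi_t')_{t\le T}$ from $\DD_1$. Declare all targets pending.
\For{$t=1,\dots,T$, while some target is pending}
\State Compute the radii (\ref{eq:radius}) and serve the requests (\ref{eq:proposal}) from $\Pi_t$ in one batch.
\State Serve the probes of all candidates from $\Pi_t'$ in one batch.
\State Accept each candidate independently with probability $(1-[\hat\Gamma])/2$.
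\State For each target with accepted candidates, choose one uniformly and output its response.
\EndFor
\State If the data run out, a batch is infeasible, or a target remains pending, stop and fill the missing responses with $0$.
\end{algorithmic}
\end{algorithm}

\begin{Remark}
Several ingredients have antecedents. Multiplicative bias correction of density estimates appears in \citet{jones1995}, and the obstacles to nonnegative unbiased estimation are studied by \citet{jacob2015}. The telescoping over levels follows multilevel Monte Carlo \citep{giles2008}. The restriction $j_0+\dots+j_k\le J$ is a hyperbolic truncation, similar to the one used for higher order influence functions by \citet{robins2008}.
\end{Remark}

\section{Theoretical properties}\label{sec:theory}

\subsection{The minimax rate of conditional generation}

\begin{definition}[H\"older class]
For $\beta>0$, put $k=\lceil\beta\rceil-1$. The class $\mathcal H^\beta([0,1]^s,M)$ contains the functions whose partial derivatives of orders $0,\dots,k$ are bounded by $M$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $M$.
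\end{definition}

Fix $\beta>0$, $M>1$, $0<c_1<1<c_2$, $\Lambda\ge2^d$ and $0<\tau\le1/4$.

\begin{assumption}\label{as1}
$f\in\mathcal H^\beta([0,1]^D,M)$ and $g_1\in\mathcal H^\beta([0,1]^d,M)$, and both take values in $[c_1,c_2]$.
\end{assumption}

\begin{assumption}\label{as2}
$g_2\le\Lambda$, and $g_2$ vanishes outside $[\tau,1-\tau]^d$.
\end{assumption}

Assumption \ref{as1} is the model of \citet{zheng2025}, except that we also allow $\beta<1$. Assumption \ref{as2} requires no smoothness of $g_2$ and no lower bound on it. Let $\Delta(n,m)$ be the infimum, over all generators, of the largest error under these assumptions. Let $\Delta_{\rm pl}(n,m)$ be the same infimum over plug-in generators. Limits are taken as $n\to\infty$ with $m=m(n)\ge1$, and $\gamma,\kappa$ are as in (\ref{exponents}).

\begin{theorem}[Minimax rate of conditional generation]\label{thm:main}
There are constants $c_0,c,C>0$ such that the following hold.
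\begin{itemize}
\item[(1)] For all $1\le m\le c_0n$,
\[
c\min\{1,\sqrt m\,n^{-\gamma}\}\le\Delta(n,m)\le C\min\{1,\sqrt m\,n^{-\gamma}\}.
\]
Algorithm \ref{alg} attains the upper bound for any fixed integer $\ell\ge\max(\beta,2)$.
\item[(2)] If $m/n^{\min(1,2\gamma)}\to\infty$, then $\Delta(n,m)\to1$.
\end{itemize}
The lower bounds hold even if it is known that $g_1\equiv1$ and that $g_2$ is uniform on $[1/4,3/4]^d$.
\end{theorem}

The algorithm does not use $\beta$. One generator is therefore rate optimal for all $\beta\le\ell$, with no bandwidth selection and no logarithmic price for adaptation. The lower bound shows that the change of exponent at $\beta=2$ is a property of the problem. Its proof integrates by parts under a prior, as in the van Trees inequality \citep{gill1995}. The direction of differentiation is chosen according to the generated response, and positivity of the generator gives a one-sided inequality.

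\begin{Remark}
The upper bound uses $\tau$ only to keep the windows inside the unit cube, and remains true with $\tau=n^{-1/(2d)}$. If $g_2$ is supported on the whole cube, one may first discard the observations of $\DD_2$ whose covariates lie this close to the boundary. This removes a vanishing fraction of the sample and preserves $H_0$.
\end{Remark}

\subsection{The threshold for plug-in generators}

Independent draws from a fitted model all share its estimation error. The next theorem gives the exact cost of this.

\begin{theorem}[Sharp threshold for plug-in generators]\label{thm:plug}
If $m/n^\kappa\to0$, then $\Delta_{\rm pl}(n,m)\to0$. If $m/n^\kappa\to\infty$, then $\Delta_{\rm pl}(n,m)\to1$, even with the known covariate densities of Theorem \ref{thm:main}.
\end{theorem}

We always have $2\beta/(2\beta+D)<\kappa<1$. When $4\beta>D$, the threshold is attained by sampling from an undersmoothed conditional density estimator. When $4\beta\le D$, it is attained by running Algorithm \ref{alg} separately for each target.

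\subsection{Validity of generative tests}

Let $m^*(n)=n^{\min(1,2\gamma)}$ for the class of all generators, and $m^*(n)=n^\kappa$ for the class of plug-in generators. Both corollaries hold for either class, under Assumptions \ref{as1} and \ref{as2}.

\begin{corollary}[Conditional distribution equality testing]\label{cor:test}
Consider the procedure of Section \ref{sec:proc} and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(1)] If $n_2/m^*(n_1)\to0$, the class contains a generator whose rejection probability differs from that of the oracle procedure by $o(1)$. This is uniform over tests $\varphi$, over the model, and over arbitrary $\PP_{2,Y|X}$. If $\gamma>1/2$, Algorithm \ref{alg} has this property whenever $n_2\le2c_0n_1$.
\item[(2)] If $n_2/m^*(n_1)\to\infty$, then for every sequence of generators in the class there are level-$\alpha$ tests and null distributions along which the type I error tends to one.
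\end{itemize}
\end{corollary}

Next suppose that $m$ independent labeled observations $(U_i,Y_i,O_i)$ are available, with $(U_i,Y_i)\sim g_2f$, and that $\DD_1$ is an independent unlabeled sample. To test $Y\perp O\mid U$, the conditional randomization test generates $k$ copies of the response vector. If $t_0$ is the observed value of a statistic and $t_1,\dots,t_k$ are its values on the copies, the $p$-value is $(1+\sum_j\II\{t_j\ge t_0\})/(k+1)$.

\begin{corollary}[Conditional randomization testing]\label{cor:crt}
Fix $k$. If $m/m^*(n)\to0$, the copies can be produced by generators in the class so that the type I error at level $\alpha$ is at most $\alpha+o(1)$, uniformly over all statistics. If $m/m^*(n)\to\infty$, then for any $k$ generators in the class there are statistics and null distributions for which the $p$-value equals $1/(k+1)$ with probability tending to one.
\end{corollary}

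\section{Discussion}\label{sec:disc}

We have found how many generated responses can stand in for real ones in an arbitrary test. The number is polynomially larger than estimation bounds suggest. It can be proportional to the training sample size, but only if the responses are generated jointly.

The guarantee averages over $\DD_1$, as the level of a test does. Algorithm \ref{alg} reuses training responses, so its output is neither private nor independent of $\DD_1$, and Step 3 must not use $\DD_1$ again. The negative results concern validity for all statistics, and a particular statistic may remain valid above the thresholds. The constants in the algorithm were chosen for the proof, and we report no numerical study.

Some questions remain open. (1) At the boundary of the training domain there are no symmetric windows, and the exponent may change. (2) Our correction uses the smoothness of $g_1$, and we do not know the rate when $g_1$ is only bounded above and below. (3) It would be valuable to attain the analogous rate under an unknown low-dimensional representation of the covariates.

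\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf Supplementary material}\end{center}

Throughout, $n$ exceeds a constant. In Theorem \ref{thm:main}(1) this costs nothing, since $n\ge1/c_0$ there and we may decrease $c_0$.

\section{Proof of the upper bound in Theorem \ref{thm:main}}\label{S1}

The density $q$ is $\beta$-H\"older with constant $C$ and takes values in $[c_1^2,c_2^2]$. In every round, $n/\log^Cn\le\nu\le n$. Since $(d+2)/\{d(D+2)\}\ge1/D$, all radii satisfy
\[
R\le n^{-1/(2d)}\le\tau,\qquad R\le2^{-J}\le n^{-1/(2D)},\qquad j_*<J.
\]
Since $\iota<p/\{d(D+2)\}$, we also have $\mu_*\le n^{-\iota}$. Each candidate makes at most $\log^Cn$ probes, so their sizes satisfy
\begin{equation}\label{eq:total}
c_2^2\sum\mu\le n^{-\iota/2}.
\end{equation}

The series estimator defining the pilot has bias at most $C2^{-j_*\beta}$. Its coefficients, in a bounded polynomial basis on each cube, are averages of variables bounded by $C2^{j_*D}\le Cn^{1/8}$. Since $n^{-1/4}\le2^{-j_*\beta}$, Hoeffding's inequality gives
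\begin{equation}\label{eq:pilot}
\|\tilde q-q\|_\infty\le C2^{-j_*\beta}
\end{equation}
with probability at least $1-e^{-cn^{1/4}}$. We condition on a pilot satisfying (\ref{eq:pilot}). The Poisson processes need more observations than are available with probability at most $e^{-cn}$, so at this cost we treat them as exact.

The \emph{ideal run} is Algorithm \ref{alg} with every request $s$ answered by a fresh Poisson process of intensity $s\nu q$, whether or not the batch is feasible. It can be realized by serving batches from $\Pi_t,\Pi_t'$ until the first infeasible batch, and using fresh processes from then on. In this realization the real and ideal runs agree unless an infeasible batch occurs.

\begin{lemma}[Accuracy of the correction]\label{lem:acc}
In the ideal run, given a candidate with radius $R\in[2r,r\log^2n]$,
\[
\Big|\E[\hat\Gamma]-\frac{\sB(q)}{\sA(q)}\Big|\le C(R/r)^\beta\nu^{-\gamma},
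\]
where $[\hat\Gamma]$ is the clipped correction.
\end{lemma}

\begin{proof}
\emph{Bias before clipping.} Let $j\le J$, so that $R\le2^{-j}$, and let $P$ be a polynomial of degree at most $\ell$. By equivalence of norms on polynomials, and because $\sB$ annihilates affine functions,
\begin{equation}\label{eq:poly}
|\sA(P)|\le C\|P\|_{Q_j},\qquad|\sB(P)|\le CR^24^j\|P\|_{Q_j}.
\end{equation}
Let $q_z$ be the Taylor polynomial of $q$ at $z$ of degree $\lceil\beta\rceil-1$. Then $|q(z')-q_z(z')|\le C|z'-z|^\beta$. Since $|\sK_j|\le C/|Q_j|$ on $Q_j\times Q_j$, it follows that $\|P_j-q_z\|_{Q_j}\le C2^{-j\beta}$. Hence
\begin{equation}\label{eq:bias}
|\sA(P_j-q)|\le C2^{-j\beta},\qquad|\sB(P_j-q)|\le CR^22^{j(2-\beta)}+CR^\beta .
\end{equation}
Define $b_{J+1}$ and $e_{J+1}$ through the convention $P_{J+1}=q$. Then
\[
\sB(q)=\sum_{j=0}^{J+1}b_j,\qquad e:=1-u\sA(q)=\sum_{j=j_*}^{J+1}e_j .
\]
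We have $|\sB(q)|\le CR^{\beta\wedge1}\le C2^{-j_*\beta}$. Together with (\ref{eq:pilot}) and (\ref{eq:bias}), this gives $|e|\le C2^{-j_*\beta}$ and $|e_j|\le C2^{-j\beta}$.

Suppose $\beta\le2$. Then $q_z$ is affine, so $|\sB(q)|\le CR^\beta$. By (\ref{eq:bias}), $|\sB(P_j)|\le CR^\beta$ for all $j\le J$. Each of the at most $\log^Cn$ products in (\ref{eq:Gamma}) is $O(R^\beta2^{-j_*\beta})$. So both $\Gamma$ and $\sB(q)/\sA(q)$ are $O(R^\beta)$.

Suppose $\beta>2$. Then $|b_j|\le CR^22^{-j(\beta-2)}$. Since $|e|^{K+1}\le Cn^{-\beta}$,
\[
\frac{\sB(q)}{\sA(q)}=\frac{u\sB(q)}{1-e}=u\sB(q)\sum_{k=0}^Ke^k+O(n^{-\beta}).
\]
The term $k=0$ differs from $u\sB(P_J)$ by $O(R^22^{-J(\beta-2)})$. Expand the other terms into products. Those omitted from (\ref{eq:Gamma}) have $j_0+\dots+j_k>J$, and each is bounded by
\[
CR^22^{-(\beta-2)(j_0+\dots+j_k)}4^{-(j_1+\dots+j_k)}\le CR^22^{-J(\beta-2)}4^{-j_*}.
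\]
The factor $4^{-j_*}$ absorbs their number, which is at most $\log^Cn$. In both cases, therefore,
\begin{equation}\label{eq:Gbias}
|\Gamma-\sB(q)/\sA(q)|\le CR^\beta\lambda^{(\beta-2)_+}\le C(R/r)^\beta\nu^{-\gamma}.
\end{equation}
The probes are independent, so the unclipped $\hat\Gamma$ has mean $\Gamma$.

\emph{Effect of clipping.} Let $N$ be the total number of points returned to the probes of this candidate. By (\ref{eq:total}), $N$ is Poisson with mean at most $n^{-\iota/2}$. A probe of size $\mu$ has $\|\hat P_j\|_{Q_j}\le CN/\mu$. By (\ref{eq:poly}) and $R^24^J\le\lambda^{-2}$, the first term of $\hat\Gamma$ is at most $C_0N/L$ in absolute value. Here $C_0$ depends only on $(d,p,\ell,c_1)$.

Each other term is bounded by $CR^24^{j_0}(1+N)^{K+1}\prod_{i=0}^k\mu_{j_i}^{-1}$. Since $j_0\le J-j_*$, we have $R^24^{j_0}\le4\lambda^{-2}n^{-2/K}$. Since $\sum_ij_i\le J$ and $\nu\ge1$,
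\[
\prod_{i=0}^k\mu_{j_i}^{-1}\le n^{(K+1)\iota}\max(1,2^{JD}/\nu)\le n^{1/K}\lambda^2,
\]
where the last step uses (\ref{eq:scales}). Summing over the terms gives
\[
|\hat\Gamma|\le C_0N/L+n^{-1/(2K)}(1+N)^{K+1}.
\]
Now fix
\begin{equation}\label{eq:L}
N_0=\lceil2(\ell+4)/\iota\rceil,\qquad L=\max(4C_0,2)N_0 .
\end{equation}
No clipping occurs when $N\le N_0$. Clipping thus changes the mean by at most
\[
C\,\E\big\{(1+N)^{K+1}\II\{N>N_0\}\big\}\le Cn^{-\ell-4}.
\]
Since $\gamma\le\ell$, the lemma follows from (\ref{eq:Gbias}).
\end{proof}

In an ideal round, given the past, the accepted candidates of different targets form independent Poisson processes. Each has total intensity at least $\frac14\int\sA(q)\,dy\ge c_1/4$. So the targets remain pending independently, each with probability at most $\theta=e^{-c_1/4}<1$.

\begin{lemma}[Size of the windows]\label{lem:rad}
If $m\le c_0n$ with $c_0$ small enough, then in the ideal run, for all $i,t$ and all integers $k\ge0$,
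\[
\PP(i\in I_t)\le\theta^{t-1},\qquad\PP\big(i\in I_t,\ \sR(U_i)>2^{k+1}r\big)\le2\theta^{t-1}e^{-2^k}.
\]
\end{lemma}

\begin{proof}
Realize the indicators of remaining pending with independent uniform variables. This gives $I_t\subset I_t^*$, where $I_t^*$ is independent of the targets and contains each index independently with probability $\theta^{t-1}$. The first bound follows.

If $\sR(U_i)>2^{k+1}r$, some crowded cube $W(u,\rho)$ has $\|U_i-u\|_\infty<2\rho$ and $2^{l+1}r<\rho\le2^{l+2}r$ for an integer $l\ge k$. Then $W(U_i,12\cdot2^lr)$ contains at least $2^{ld}$ targets indexed by $I_t^*\setminus\{i\}$. Given $U_i$ and $i\in I_t^*$, the number of such targets is binomial with mean at most
\[
2^{ld}\,24^d\Lambda\,m\theta^{t-1}/\nu_t\le e^{-2}2^{ld}.
\]
The last inequality holds for small $c_0$ because $\sup_tt(t+1)\theta^{t-1}<\infty$. The binomial tail is then at most $\exp(-2^{ld})$. Sum over $l\ge k$.
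\end{proof}

\begin{lemma}[Feasibility]\label{lem:feas}
If $m\le c_0n$, the ideal run contains an infeasible batch with probability $O(n^{-\ell-2})$.
\end{lemma}

\begin{proof}
\emph{Proposals.} By Lemma \ref{lem:rad}, outside an event of probability $e^{-c\log^2n}$ we have $R_i=\sR(U_i)$ for all pending targets in all rounds. The function $\sR$ is $\frac12$-Lipschitz in the supremum norm. If $x\in W_i$, it follows that
\[
\tfrac23\sR(x)\le R_i\le2\sR(x),\qquad U_i\in W(x,2\sR(x)).
\]
The latter cube is not crowded, since otherwise $\sR(x)\ge2\sR(x)>0$. So at most $\nu\sR(x)^d$ windows contain $x$. Each of their requests has height at most $\nu^{-1}\{\frac43\sR(x)\}^{-d}$. The sum is at most $(3/4)^d<1$.

\emph{Probes.} Put $H=2\lambda r\log^2n$, an upper bound for $2^{-J}$. Consider two properties of $\Pi_t$.
\begin{itemize}
\item[(i)] Every cube of side $4H$ contains at most $N_0$ points.
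\item[(ii)] For each level-$j$ cube with $2^{-j}\ge\lambda r$, the concentric cube with three times the side contains at most $\max(1,\nu2^{-jD})\log^2n$ points.
\end{itemize}
By (\ref{eq:scales}), a cube of side $8H$ has expected count at most $c_2^2\nu(8H)^D\le n^{-\iota/2}$. A union bound over $O(H^{-D})$ such cubes shows that (i) fails with probability at most $C\nu n^{-N_0\iota/2}\le Cn^{-\ell-3}$. Property (ii) involves polynomially many cubes, and by the Poisson tail bound each fails with probability at most $e^{-\log^2n}$. Both properties therefore hold in all rounds with probability $1-O(n^{-\ell-2})$.

Assume that they hold and that all batches before the probes of round $t$ were feasible. Distinct candidates then come from distinct points of $\Pi_t$. Each candidate is within its radius $R$ of its point. By (i), any $z'$ is covered by at most $N_0$ main probes. By (\ref{eq:scales}), each has height $\mu_*/(\nu2^{-JD})\le1/L$. They contribute at most $1/2$.

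Any other probe of level $j$ has height $n^{-\iota}/\max(1,\nu2^{-jD})$, and its candidate has $R\le2^{-j}$. By (ii), at most $\max(1,\nu2^{-jD})\log^Cn$ such probes cover $z'$. Summed over the levels, they contribute at most $n^{-\iota}\log^Cn\le1/2$. So the batch is feasible.
\end{proof}

We can now finish the proof. By Lemma \ref{lem:acc}, in round $t$ of the ideal run the accepted responses of target $i$ have intensity
\[
\tfrac12\sA(q)\big(1-\E[\hat\Gamma]\big)=\tfrac12g_1(U_i)f(y|U_i)+O(\delta_{i,t}),\qquad\delta_{i,t}=(R_i/r)^\beta\nu^{-\gamma},
\]
uniformly in $y$. Given that a Poisson process is nonempty, a uniformly chosen point has density proportional to the intensity. The factor $g_1(U_i)$ cancels, so this density is $f(y|U_i)\{1+O(\delta_{i,t})\}$. Its Kullback--Leibler divergence from $f(\cdot|U_i)$ is $O(\delta_{i,t}^2)$.

Later rounds depend on earlier ones only through the pending sets. Given the targets and all pending sets, the responses are therefore independent with the densities just found. Some target stays pending to the end with probability at most $m\theta^T$. By Lemma \ref{lem:rad},
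\[
\E\sum_t\sum_{i\in I_t}\delta_{i,t}^2\le Cm\sum_t\theta^{t-1}\nu_t^{-2\gamma}\le Cmn^{-2\gamma}.
\]
The inequalities of Pinsker and Jensen bound the error of the ideal run by $C\sqrt m\,n^{-\gamma}+m\theta^T$. By Lemma \ref{lem:feas}, the error of the real run is larger by at most $O(n^{-\ell-2})$. \qed

\section{Proof of the lower bounds in Theorem \ref{thm:main}}\label{S2}

Take $g_1\equiv1$ and $g_2$ uniform on $[1/4,3/4]^d$. In this submodel a generator for $m$ targets yields one for fewer targets: simulate the missing covariates and discard their responses. So the minimax error is nondecreasing in $m$. We assume $m\le n$ until Step 4.

\medskip\noindent{\bf Step 1: the prior.}
Let $\eps\in(0,1)$. Constants do not depend on $\eps$ until we fix it in Step 3, although the required size of $n$ may. Put $\varrho=(\eps/n)^{1/d}$. Among the powers of $1/2$ in $[\varrho,\varrho^{(d+2)/(D+2)}]$, let $h$ be the smallest if $\beta\le2$ and the largest if $\beta>2$. With a small constant $c$, put $s=\varrho/h\le1$, $a=ch^\beta$ and $b=as^2$. Then
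\begin{equation}\label{eq:lbscale}
n(sh)^d=\eps,\qquad nh^D\le\eps s^2,\qquad b\asymp(\eps/n)^\gamma .
\end{equation}

Partition $[1/4,3/4]^d\times[0,1/2]^p$ into cubes $Q$ of side $h$. For a given $Q$, let $\tilde z=(\tilde x,\tilde y)$ be the coordinates that rescale $Q$ to $[0,1]^D$. The \emph{core} of $Q$ is the set where $\tilde z\in[1/4,3/4]^D$. Let $\psi$ be smooth, compactly supported in $(0,1)^D$, with values in $[0,1]$ and equal to one on $[1/4,3/4]^D$. Let $\omega$ be a smooth probability density compactly supported in $(1/2,1)^p$. Define the $\mathbb R^{d+2}$-valued functions
\[
\Phi_Q(z)=\psi(\tilde z)\,(1,\tilde x,|\tilde x|^2),\qquad\Psi_Q(x,y)=\Phi_Q(x,y)-\omega(y)\int\Phi_Q(x,y')\,dy'.
\]
Let the $\xi_Q$ be independent and uniform on the unit ball of $\mathbb R^{d+2}$, and set
\[
f_\xi=1+a\sum_Q\xi_Q\cdot\Psi_Q .
\]
This function integrates to one in $y$. The $\Phi_Q$ have disjoint supports. At each $x$, at most $h^{-p}$ of the integrals are nonzero, and each carries a factor $h^p$. So the derivatives of order $i$ of the sum are $O(h^{-i})$. For small $c$, Assumption \ref{as1} holds and $1/2\le f_\xi\le3/2$.

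Fix any generator. Let $\PP_0$ be the joint law of $\xi$, the training sample and the generated pairs $z_1,\dots,z_m$. Let $\PP_1$ be the joint law of $\xi$ and genuine pairs $z_1,\dots,z_m$ from $g_2f_\xi$. Write $\mathcal T$ for the total variation distance between the two laws of $(\xi,z_1,\dots,z_m)$. This is the prior average of the generator's error, so it suffices to bound $\mathcal T$ from below.

\medskip\noindent{\bf Step 2: a one-sided inequality.}
For $z$ in the core of $Q$, define $v(z)\in\mathbb R^{d+2}$ by the polynomial identity
\[
v(z)\cdot(1,t,|t|^2)=s^2-|t-\tilde x|^2,\qquad t\in\mathbb R^d,
\]
and put $k(z,z')=v(z)\cdot\Psi_Q(z')$. If $z$ lies in no core, put $v(z)=0$ and $k(z,\cdot)=0$. Then $|v|\le C$, and for $z$ in a core,
\begin{equation}\label{eq:k1}
k(z,z)=s^2,\qquad\int|k(z,z')|\,dz'\le Ch^D .
\end{equation}
For every $z=(x,y)$ and $z'=(x',y')$ we also have
\begin{equation}\label{eq:k2}
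k(z,z')_+\le s^2\,\II\{\|x'-x\|_\infty\le sh\}+Ch^p\,\II\{\|x'-x\|_\infty\le h\}.
\end{equation}
The right side of (\ref{eq:k2}) does not involve $y$, so the generator has no control over it.

Define
\[
V_Q=\sum_{i:z_i\in Q}v(z_i),\qquad|V|^2=\sum_Q|V_Q|^2,\qquad S=\sum_QV_Q\cdot\xi_Q .
\]
With $\sigma_Q=(1-|\xi_Q|^2)/2$, let $\partial=\sum_Q\sigma_QV_Q\cdot\nabla_{\xi_Q}$. Note that $0\le\partial S\le|V|^2$. Writing $\sigma_i$ for $\sigma_Q$ when $z_i$ is in the core of $Q$, and $\sigma_i=0$ otherwise, we have
\begin{equation}\label{eq:score}
\partial\log f_\xi(z')=a\sum_{i=1}^m\frac{\sigma_i}{f_\xi(z')}\,k(z_i,z'),\qquad0\le\frac{\sigma_i}{f_\xi(z')}\le1 .
\end{equation}

The function $\sigma_Q$ vanishes on the unit sphere and has gradient $-\xi_Q$. For fixed $z_1,\dots,z_m$, the divergence theorem thus gives $\int SF\,d\xi=\int\partial F\,d\xi$ for every smooth $F$ on the product of balls. Let $G(\xi,z_1,\dots,z_m)\in[0,1]$ be smooth in $\xi$ with bounded gradient. Apply the identity with $F$ equal to $G$ times the likelihood. Under $\PP_0$ this likelihood is $\prod_{l\le n}f_\xi(X_l,Y_l)$, because the generator and the law of the targets do not depend on $\xi$. By (\ref{eq:score}), (\ref{eq:k2}) and (\ref{eq:lbscale}),
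\begin{equation}\label{eq:P0}
\begin{split}
\E_0(SG-\partial G)&=\E_0\Big\{G\sum_{l=1}^n\partial\log f_\xi(X_l,Y_l)\Big\}\\
&\le Camn\{s^2(sh)^d+h^D\}\le C\eps mb .
\end{split}
\end{equation}
Here we used that each $X_l$ is uniform and independent of the targets.

Under $\PP_1$ the likelihood is $\prod_{l\le m}f_\xi(z_l)$. The terms with $i=l$ in (\ref{eq:score}) now contribute $b\,\Xi$, where $\Xi=\sum_i\sigma_i/f_\xi(z_i)\in[0,m]$. By (\ref{eq:k1}), the other terms have total absolute expectation at most $Cam^2h^D\le C\eps mb$. Hence
\begin{equation}\label{eq:P1}
\E_1(SG-\partial G)\ge b\,\E_1(G\,\Xi)-C\eps mb .
\end{equation}

The cores have fixed total volume, so $\E_1\Xi=c_*m$ with $c_*>0$ depending only on $d$ and $p$. We also have
\begin{equation}\label{eq:mom}
\E_1S=c_*mb,\qquad\mathrm{Var}_1(S)\le Cm,\qquad\E_1|V|^2\le Cm .
\end{equation}
The first formula follows by linearity from the integration by parts identity with one observation and $G=1$. For the second, given $\xi$ the variable $S$ is a sum of $m$ independent bounded terms. On $Q$ the density $f_\xi$ depends only on $\xi_Q$. So $\E_1(S|\xi)$ is a sum of $O(h^{-D})$ independent terms of size $O(mh^D)$. This gives $\mathrm{Var}_1(S)\le C(m+m^2h^D)\le Cm$. The third follows by counting pairs of observations in a common cube.

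\medskip\noindent{\bf Step 3: two choices of $G$.}
Put $w=\sqrt m\,b$. Let $\chi_1$ be a smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For $w\ge1$ take
\[
G=\chi_1\big(S/(c_*mb)\big)\,\II\{|V|^2\le wm\}.
\]
By (\ref{eq:mom}), $\E_1G\ge1-C/w$. Since $SG\ge c_*mbG/4$ and $|\partial G|\le Cw/b$, inequality (\ref{eq:P0}) gives $\E_0G\le C\eps+C/w$. Therefore
\begin{equation}\label{eq:strong}
\mathcal T\ge1-C\eps-C/w .
\end{equation}
Suppose $2\gamma<1$ and $m/n^{2\gamma}\to\infty$. Apply (\ref{eq:strong}) to $\min(m,n)$, let $n\to\infty$, and then let $\eps\to0$. This proves part (2) when $2\gamma<1$.

For part (1), fix $\eps$ so small that the terms $C\eps$ in (\ref{eq:P0}), (\ref{eq:P1}) and (\ref{eq:strong}) are at most $c_*/8$. There is then a constant $w_0$ such that $\mathcal T\ge1/2$ for $w\ge w_0$. For $w<w_0$, (\ref{eq:mom}) gives $\E_1S^2\le Cm$. Let $\chi_2$ be smooth with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Take
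\[
G=\chi_2\big(S/(B\sqrt m)\big)\,\II\{|V|^2\le Bm\},
\]
with a constant $B$ so large that $\PP_1(G\ne1)\le c_*/2$. Then $\E_1(G\,\Xi)\ge c_*m/2$. By (\ref{eq:P0}) and (\ref{eq:P1}), the two expectations of $SG-\partial G$ differ by at least $c_*mb/4$. This variable is a function of $(\xi,z_1,\dots,z_m)$ and is bounded by $C\sqrt m$. Hence $\mathcal T\ge c\sqrt m\,b$. In view of (\ref{eq:lbscale}), the lower bound in part (1) follows.

\medskip\noindent{\bf Step 4: the case $m/n\to\infty$.}
This is what remains of part (2). Fix an integer $k$. For $0\le j\le k$, let $f_j(y|x)=1+\vartheta_j(2y_1-1)$ with $\vartheta_j=j/(k\sqrt n)$. Let $A_j$ be the event that the average of $3(2y_1-1)$ over the $m$ pairs differs from $\vartheta_j$ by less than $1/(2k\sqrt n)$. These events are disjoint. By Chebyshev's inequality, a genuine sample from $f_j$ lies in $A_j$ with probability tending to one.

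For some $j\ge1$, the sample generated under $f_0$ lies in $A_j$ with probability at most $1/k$. The likelihood ratio of $\DD_1$ under $f_j$ to $f_0$ has second moment at most $(1+1/n)^n\le e$. By the Cauchy--Schwarz inequality, the sample generated under $f_j$ lies in $A_j$ with probability at most $\sqrt{e/k}$. Thus $\liminf\Delta(n,m)\ge1-\sqrt{e/k}$ for every $k$. \qed

\section{Proof of Theorem \ref{thm:plug}}

\subsection{Upper bound when $4\beta\le D$}

Here $\kappa=\min(2\gamma,1/2)$, so it suffices to prove, for $m\le n$,
\begin{equation}\label{eq:plugub}
\Delta_{\rm pl}(n,m)\le C(\sqrt m\,n^{-\gamma}+m^2/n).
\end{equation}
At training time, form $\tilde q$ and $(\Pi_t,\Pi_t')_{t\le T}$. Let $\widehat V(x,\eta)$ perform the rounds of Algorithm \ref{alg} for the single target $x$, taking all its coin flips from $\eta$. This is a plug-in generator, and its $m$ runs share the same Poisson processes.

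Condition on a pilot satisfying (\ref{eq:pilot}), and compare with $m$ independent ideal runs. The divergence calculation at the end of Section \ref{S1} bounds their joint error by $C\sqrt m\,n^{-\gamma}+m\theta^T$. By Lemma \ref{lem:feas}, one of them meets an infeasible batch with probability $O(mn^{-\ell-2})$.

We couple the shared and ideal runs one Poisson process at a time. Let $S_i\le1$ be the sum of the requests that run $i$ sends to the current process. Run $i$ retains each point $z$ with probability $S_i(z)$, using its own coins, and then divides the retained points among its requests. Put
\[
\rho=\sum_{i<j}\int S_iS_j\,\nu q .
\]
Some point is retained twice with probability at most $\rho$. The points retained by run $i$ alone form independent Poisson processes, with intensities $S_i\prod_{j\ne i}(1-S_j)\nu q$. Adding independent processes of total intensity at most $2\rho$ turns these into the ideal answers. So the coupling fails at this stage with probability at most $3\rho$. The total failure probability is at most the sum of $3\E\rho$ over the stages, computed under the ideal runs, plus the probability of an infeasible batch.

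Under the ideal runs, the $S_i$ are independent and identically distributed. In both stages of round $t$,
\[
\sup_z\E S_1(z)\le C\theta^{t-1}/\nu_t .
\]
For the proposals, this follows from (\ref{eq:proposal}), $R_1=2r$, $g_2\le\Lambda$ and $\PP(1\in I_t\mid U_1)\le\theta^{t-1}$. For the probes, the mean measure of the candidates has density at most $\Lambda c_2^2\theta^{t-1}$. A probe of level $j$ and size $\mu$ contributes $\mu/(\nu|Q_j|)$ at $z$ exactly when its candidate lies in the level-$j$ cube of $z$. The claim then follows from (\ref{eq:total}).

Thus $\sum\E\rho\le Cm^2\sum_t\theta^{2(t-1)}/\nu_t\le Cm^2/n$, which proves (\ref{eq:plugub}).

\subsection{Upper bound when $4\beta>D$}

Since $2\gamma\ge2\beta/D$, we now have $\kappa=4\beta/(4\beta+D)$. Let $\eps=m/n^\kappa\to0$, and take a dyadic $h\asymp n^{-2/(4\beta+D)}$. Then
\[
mh^{2\beta}\asymp\eps,\qquad m^2/(n^2h^D)\asymp\eps^2,\qquad nh^D\ge n^c,\qquad h^{2\beta}\le C/(nh^D).
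\]
Partition both the covariate and response spaces into cubes of side $h$. Let $w_l(x)$ be the least squares weights for fitting a polynomial of degree at most $\ell$ to the observations in the covariate cube of $x$. Let $\sK(y,y')$ be the projection kernel on piecewise polynomials of degree at most $\ell$ in the response space. Define
\[
\hat f(y|x)=\sum_{l=1}^nw_l(x)\sK(y,Y_l).
\]
Sample from $\hat f$ if it is a conditional density, and from the uniform density otherwise.

Apply Bernstein's inequality to the counts and the Gram matrices. With probability $1-o(1)$, each covariate cube holds at most $Cnh^d$ observations, the weights reproduce polynomials, and $|w_l(x)|\le C/(nh^d)$. Condition on such covariates, so that only the independent $Y_l$ remain random. Then $\int\hat f\,dy=1$ and $\|\E\hat f-f\|_\infty\le Ch^\beta$. On each cube of $[0,1]^D$, $\hat f-\E\hat f$ is a polynomial. Its rescaled coefficients are sums of independent centered terms bounded by $C/(nh^D)$, with total variance at most $C/(nh^D)$.

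Let $\zeta=\hat f/f-1$ and $\bar\zeta=\E\zeta$, and use the norm and inner product of $L_2(g_2f)$. By the inequalities of Bernstein and Markov, the event
\[
E=\big\{\|\zeta\|_\infty\le1/2,\ \|\zeta\|^2\le1/(\eps nh^D)\big\}
\]
has probability $1-o(1)$. On this event $\hat f$ is a conditional density.

For fixed $\phi$ with $\|\phi\|_\infty\le1$, we have $\langle\zeta-\bar\zeta,\phi\rangle=\sum_l(T_l-\E T_l)$, where
\[
T_l=\iint w_l(x)\sK(y,Y_l)\phi(x,y)g_2(x)\,dx\,dy .
\]
If $(X_l,Y_l)$ lies in the cube $Q$, then $|T_l|\le C/n$ and $T_l^2\le Cn^{-2}h^{-D}\int_Q\phi^2g_2$. The expected count in $Q$ is at most $Cnh^D$, so $\sum_l\E T_l^2\le C\|\phi\|^2/n$. Since $m\le n$, the variables $mT_l$ are bounded, and hence
\begin{equation}\label{eq:mgf}
\E\exp(m\langle\zeta,\phi\rangle)\le\exp\big(m\langle\bar\zeta,\phi\rangle+Cm^2\|\phi\|^2/n\big).
\end{equation}

Let $(\zeta',E')$ be an independent copy of $(\zeta,E)$. Let $\chi^2$ be the chi-squared divergence from $(g_2f)^{\otimes m}$ of the law of the generated sample given $E$. Apply (\ref{eq:mgf}) first to $\zeta$ with $\phi=\zeta'$, and then to $\zeta'$ with $\phi=\bar\zeta$. This gives
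\begin{align*}
\PP(E)^2(1+\chi^2)&=\E\big\{\II_E\II_{E'}(1+\langle\zeta,\zeta'\rangle)^m\big\}\le\E\big\{\II_{E'}e^{m\langle\zeta,\zeta'\rangle}\big\}\\
&\le\exp\Big(\frac{Cm^2}{\eps n^2h^D}+Cmh^{2\beta}\Big)\le e^{C\eps}.
\end{align*}
So $\chi^2\to0$, uniformly over the model and over the conditioned covariates. It follows that $\Delta_{\rm pl}(n,m)\to0$.

\subsection{Lower bound}

If $\kappa=2\gamma$, the claim follows from Theorem \ref{thm:main}(2). Otherwise $m/\sqrt n\to\infty$ and $m/n^{4\beta/(4\beta+D)}\to\infty$. By discarding responses we may assume $m\le n$. We use the covariate densities of Section \ref{S2}, together with the paired perturbations and collision counts familiar from uniformity testing \citep{paninski2008}. The point is that a fitted law cannot follow the perturbation without producing too many collisions.

Fix $\eps\in(0,1)$. Choose a dyadic $h$ such that $a=ch^\beta$ satisfies $1/\eps\le ma^2\le C/\eps$. Partition $[1/4,3/4]^d\times[0,1]^p$ into cubes $Q$ of side $h$, and bisect each along $y_1$ into cells $Q^+$ and $Q^-$. The number of cells is $k\asymp(\eps m)^{D/(2\beta)}$, so $m\sqrt k/n\to\infty$.

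Let $\phi_Q$ be the rescaling to $Q$ of a fixed nonzero smooth function supported in the interior of the unit cube. Choose it bounded by one, nonnegative on $Q^+$, and odd under the reflection that exchanges $Q^+$ and $Q^-$. With independent uniform signs $\xi_Q$, let $f_\xi=1+a\sum_Q\xi_Q\phi_Q$. For small $c$, Assumption \ref{as1} holds. A genuine pair falls in $Q^\pm$ with probability $(1\pm a'\xi_Q)/k$, where $a'\asymp a$.

For a sample of $m$ pairs with cell counts $N_{Q^\pm}$, define
\[
S=\frac1m\sum_Q\xi_Q(N_{Q^+}-N_{Q^-}),\qquad F=\binom m2^{-1}\sum_{i<j}\II\{z_i,z_j\text{ share a cell}\}-\frac1k .
\]
Put $\delta_0^2=\eps/n$ and $A_\xi=\{S\ge a'/2,\ F\le\delta_0^2/2\}$.

Suppose the pairs are independent with common cell probabilities $\pi_j$, and let $\delta^2=\sum_j(\pi_j-1/k)^2$. Then $\mathrm{Var}(S)\le1/m$ and $\E F=\delta^2$. The variance formula for $U$-statistics, with $\sum_j\pi_j(\pi_j-1/k)^2\le\delta^2/k+\delta^3$, gives
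\[
\mathrm{Var}(F)\le C\Big(\frac{1/k+\delta^2}{m^2}+\frac{\delta^2/k+\delta^3}m\Big)=o\big(\max(\delta,\delta_0)^4\big).
\]
The last estimate is uniform in $\pi$, because $m\sqrt k/n\to\infty$ and $m/\sqrt n\to\infty$. For a genuine sample, $\E S=a'$ and $\delta^2=a'^2/k=o(\delta_0^2)$. So it lies in $A_\xi$ with probability at least $1-C\eps-o(1)$.

Now take a plug-in generator. Given $(\DD_1,\widehat V)$, the generated pairs are independent, with cell probabilities $\hat\pi$ and corresponding distance $\hat\delta$. If $\hat\delta>\delta_0$, then $F\le\delta_0^2/2$ has conditional probability $o(1)$.

It remains to treat $\hat\delta\le\delta_0$. Given $(\xi,\DD_1,\widehat V)$, the mean of $S$ is $\Sigma=\sum_Q\xi_Q(\hat\pi_{Q^+}-\hat\pi_{Q^-})$. The likelihood factorizes over the cubes. So given $(\DD_1,\widehat V)$ the signs are independent, with means $\bar\xi_Q=\E(\xi_Q|\DD_1)$, and
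\[
\E(\Sigma^2\mid\DD_1,\widehat V)\le2\hat\delta^2\Big(1+\sum_Q\bar\xi_Q^2\Big).
\]
By Pinsker's inequality, $\E\sum_Q\bar\xi_Q^2$ is at most twice the mutual information between $\xi$ and $\DD_1$. That information is at most $n\max_\xi\int(f_\xi-1)^2\le na^2$. Since $a^{-2}\le m\le n$,
\[
\PP(\Sigma\ge a'/4,\ \hat\delta\le\delta_0)\le C\delta_0^2(a^{-2}+n)\le C\eps .
\]
Also $\PP(S-\Sigma\ge a'/4)\le C/(ma^2)\le C\eps$. The generated sample thus lies in $A_\xi$ with probability at most $C\eps+o(1)$, on average over $\xi$. Hence $\liminf\Delta_{\rm pl}(n,m)\ge1-C\eps$, with $C$ independent of $\eps$. Let $\eps\to0$. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:test}]
The sample $\DD_{22}$ is independent of $\widehat\DD_{21}$. So the rejection probabilities of the procedure and the oracle differ by at most the error of the generator. Part (1) follows from the two theorems.

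For part (2), let $k=\lceil1/\alpha\rceil$ and $m'=\lfloor m/k\rfloor$. With the known covariate densities of Section \ref{S2}, the first $m'$ outputs define a generator of the same class for $m'$ targets. The lower bounds give a conditional density $f$ and a set $A$ such that these outputs lie in $A$ with probability $1-o(1)$, while $(g_2f)^{\otimes m'}(A)=o(1)$.

Let $\varphi$ reject when the first $m'$ observations of its first sample lie in $A$ and none of $k$ fixed disjoint blocks of size $m'$ in its second sample does. If both samples come from $P$, the rejection probability is $\pi(1-\pi)^k\le1/(k+1)\le\alpha$, where $\pi=P^{\otimes m'}(A)$. So $\varphi$ has level $\alpha$. Under the null with common conditional density $f$, the procedure rejects with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:crt}]
For the first claim, split $\DD_1$ into $k$ parts of size $\lfloor n/k\rfloor$ and generate one copy from each. Given the labeled data, the copies are independent and their laws depend only on the targets. Replacing them by exact draws from $f$ changes the joint law by at most $k$ times the error of the generator, which tends to zero. With exact draws, the $k+1$ values of the statistic are exchangeable under the null, and the $p$-value is valid.

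For the second claim, we need one density $f$ at which all $k$ generators have error $1-o(1)$. In Steps 1--3 of Section \ref{S2}, and in the lower bound of Theorem \ref{thm:plug}, the prior does not depend on the generator, and the average error is at least $1-C\eps-o(1)$. The same holds in Step 4 of Section \ref{S2}, with $k'$ in place of the integer used there and the uniform prior on $f_1,\dots,f_{k'}$. Indeed, the events $A_j$ are disjoint, so the Cauchy--Schwarz inequality shows that the average error is at least $1-\sqrt{e/k'}-o(1)$. Sum the deficits from one over the $k$ generators, and let $\eps\to0$ or $k'\to\infty$ slowly. This gives the required $f$.

For each generator, choose a set that contains its output with probability $1-o(1)$ and a genuine sample with probability $o(1)$. Let $A$ be the union of these $k$ sets. Take $O$ independent of $(U,Y)$, and use the statistic $\II\{(U_i,Y_i)_{i\le m}\notin A\}$. With probability tending to one, $t_0=1$ and $t_1=\dots=t_k=0$.
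\end{proof}

\end{document}
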